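# A Least Squares Proof of the Finite Bandwidth Property in Direct Weight Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct weight optimization estimates a function value by a weighted sum of observations, with weights that minimize a bound on the mean square error. The main theorem of Roll, Nazin and Ljung states that the nonzero optimal weights lie on at most two paraboloids. We give a short proof from first principles. The claimed formula is fitted to the optimal weights by least squares, and a nonzero residual would be a feasible direction of descent. No multiplier rule, duality theorem or subdifferential calculus is needed.

Their second theorem, on convergence to the Epanechnikov weights, is proved by completing a square. The argument comes with an explicit error rate.

## 1 Introduction

The *Direct Weight Optimization (DWO)* estimator of Roll et al. (2004) selects its own bandwidth. Their Theorem 1 explains this through a formula for the optimal weights, and their Theorem 2 identifies the limit of these weights on a uniform grid. We regard the first as the main theorem, but prove both.

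Formulas of this kind go back to Sacks and Ylvisaker (1978). Roll et al. derive theirs from the Karush-Kuhn-Tucker (KKT) conditions, as do Anava and Levy (2016) for a related problem with nonnegative weights. Another route goes through least favorable functions, see Donoho (1994) and Armstrong and Kolesár (2018).

The proofs given here have the following features:

- The weight formula follows from a single least squares fit. The only tools are the normal equations and the existence of a minimum on a compact set.
- Degenerate designs need no separate treatment.
- The asymptotic result follows from a single identity. It requires neither the weight formula nor the solution of nonlinear equations.

Both underlying devices are classical. The residual of a constrained least squares problem is a known tool for proving Farkas' lemma, see e.g. Dax (1997). Comparison with a truncated parabola is the standard way to prove optimality of the parabolic kernel, a result of Hodges and Lehmann (1956) and Epanechnikov (1969). Our contribution is to apply these devices directly to the finite DWO problem.

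Section 2 fixes the notation. Section 3 contains the proofs and a comparison with earlier arguments.

## 2 The Problem Formulation

Let $\varphi(1),\dots,\varphi(N)\in\mathbb R^n$ be the regressors, $\varphi^*$ the target point, $Q$ a symmetric positive definite matrix and $\sigma>0$ the noise level. Write

$$x_t=\varphi(t)-\varphi^*,\qquad q_t=\|x_t\|_Q^2=x_t^TQx_t .$$

Sums run from $1$ to $N$, and $\|\cdot\|$ is the Euclidean norm. A weight vector $w\in\mathbb R^N$ is called *feasible* if

$$\sum_t w_t=1,\qquad \sum_t w_tx_t=0. \tag{1}$$

After division by $\sigma^2$, problem (27) of Roll et al. (2004) is to minimize

$$J(w)=\|w\|^2+\frac{B(w)^2}{4\sigma^2},\qquad B(w)=\sum_t q_t|w_t|, \tag{2}$$

over feasible $w$. The function $J$ is continuous, strictly convex and at least $\|w\|^2$. Hence there is exactly one minimizer $w^*$ whenever (1) has a solution.

Their quadratic program (28) replaces $|w_t|$ in the criterion by a variable $s_t\ge|w_t|$. That criterion is strictly increasing in each $s_t\geq 0$, so its only optimal solution is $w=w^*$, $s_t=|w_t^*|$. It is therefore enough to study (2).

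## 3 Properties of the Solutions

### 3.1 Finite Bandwidth

**Theorem 1** (Roll et al., 2004). *Let $\sigma>0$ and assume that (1) has a solution. Then there are $\mu_1\in\mathbb R$, $\mu_2\in\mathbb R^n$ and $\mu_3\ge0$ such that, with $p_t=\mu_1+\mu_2^Tx_t$ and $c_t=\mu_3q_t$,*

$$w_t^*=\begin{cases}p_t-c_t, & p_t\ge c_t,\\ 0, & |p_t|\le c_t,\\ p_t+c_t, & p_t\le -c_t,\end{cases}\qquad t=1,\dots,N. \tag{3}$$

*One may take $\mu_3=B(w^*)/(4\sigma^2)$.*

*Remark 1.* The only property of $q_t$ used below is $q_t\ge0$. The regressors may be repeated, may coincide with $\varphi^*$, and need not span $\mathbb R^n$.

*Proof.* Fix $\mu_3=B(w^*)/(4\sigma^2)$, and let $Z$ be the compact box of all $z\in\mathbb R^N$ with

$$z_t=c_t\operatorname{sgn}w_t^*\quad\text{if } w_t^*\neq0,\qquad |z_t|\le c_t\quad\text{if } w_t^*=0 .$$

It suffices to find $\mu_1,\mu_2$ and $z\in Z$ with $p=w^*+z$. Indeed, a positive, zero or negative $w_t^*$ then gives $p_t>c_t$, $|p_t|\le c_t$ or $p_t<-c_t$, respectively, and (3) follows.

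Choose $\mu_1,\mu_2$ and $z\in Z$ to minimize the norm of the residual

$$r=p-w^*-z .$$

This is possible because the vectors $p$ form a subspace, and the distance from $w^*+z$ to this subspace is continuous on $Z$.

The normal equations for $\mu_1$ and $\mu_2$ read $\sum_t r_t=0$ and $\sum_t r_tx_t=0$. Thus $p^Tr=0$, and $w^*+\varepsilon r$ is feasible for every $\varepsilon$.

If $w_t^*=0$ and $r_t\ne0$, then $z_t=c_t\operatorname{sgn}r_t$, since otherwise a small move of $z_t$ toward that end point would reduce $|r_t|$. So for small $\varepsilon>0$, whether or not $w_t^*$ is zero,

$$c_t|w_t^*+\varepsilon r_t|=c_t|w_t^*|+\varepsilon z_tr_t .$$

Summing over $t$ gives $\mu_3\Delta=\varepsilon z^Tr$, where $\Delta=B(w^*+\varepsilon r)-B(w^*)=O(\varepsilon)$. By optimality of $w^*$,

$$\begin{aligned}0\le J(w^*+\varepsilon r)-J(w^*)&=2\varepsilon\, r^Tw^*+2\mu_3\Delta+O(\varepsilon^2)\\&=2\varepsilon\, r^T(p-r)+O(\varepsilon^2)\\&=-2\varepsilon\|r\|^2+O(\varepsilon^2).\end{aligned}$$

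Hence $r=0$. □

### 3.2 In what sense is the proof simpler?

The proof of Roll et al. (2004) introduces $N$ slack variables and $2N$ inequality multipliers, invokes the KKT theorem, and then eliminates the added variables. The KKT theorem in turn rests on Farkas' lemma or an equivalent result. The delicate step in the usual proof of that lemma is that a finitely generated cone is closed. This issue does not arise above, because $Z$ is a compact box.

The shortest alternative we know is to quote the optimality condition for a nonsmooth convex function on an affine set, and to compute the subdifferential of $J$ by the sum and chain rules (see Rockafellar, 1970, for this theory). That takes few lines, but the work is done by the quoted theorems. In its language, $r$ is a direction of steepest feasible descent. The proof above needs none of those theorems, and does not even use the convexity of $J$.

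The route through least favorable functions requires both the solution of an auxiliary problem and a theorem linking it to the optimal weights. Here no such link is needed.

The comparison is with these three routes. We have not examined the proofs in Sacks and Ylvisaker (1978) or in the thesis of Roll (2003).

One might hope simply to differentiate with respect to the nonzero weights. The next example shows that this does not give the full theorem.

**Example 1.** Take $Q=I$, $\sigma=1/2$, and let $x_1,\dots,x_4$ be $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-2)$. The feasible vectors are

$$w=\left(\tfrac{1-3\tau}{2},\ \tfrac{1-3\tau}{2},\ 2\tau,\ \tau\right),\qquad \tau\in\mathbb R,$$

and $J=\frac32-9\tau+12|\tau|+O(\tau^2)$ near $\tau=0$. By convexity, $w^*=(\frac12,\frac12,0,0)$, which gives $\mu_3=1$. The nonzero weights yield $\mu_1=\frac32$ and $\mu_2=(0,\beta)^T$ with $\beta$ arbitrary. However, (3) holds only for $-\frac54\le\beta\le-\frac12$. The zero weights must therefore take part in the choice of $\mu_2$, as they do in the least squares fit.

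### 3.3 Asymptotic Behavior

Now let $n=1$ and $Q=L>0$. Fix $\sigma>0$ and $\varphi^*\in(-\frac12,\frac12)$, and take the design

$$\varphi(k)=\frac{k-1}{N-1}-\frac12,\qquad k=1,\dots,N .$$

Roll et al. (2004) treat this case by solving three nonlinear equations for $\mu_1,\mu_2,\mu_3$ asymptotically, with details deferred to Roll (2003). We instead compare $w^*$ with one explicit feasible vector. Put

$$h_N=\left(\frac{15\sigma^2}{L^2N}\right)^{1/5},\qquad C_N=\frac1{Nh_N},\qquad K(u)=\frac34\max\{1-u^2,0\},$$

and let $g_k=C_NK(x_k/h_N)$ be the Epanechnikov weights.

**Theorem 2** (Roll et al., 2004, with the error made explicit). *As $N\to\infty$, we have $\|w^*-g\|=O(N^{-6/5})$. In particular, uniformly in $k$,*

$$w_k^*=\frac34C_N\left(\max\Big\{1-\Big(\frac{x_k}{h_N}\Big)^2,0\Big\}+O(N^{-2/5})\right). \tag{4}$$

*Also $\|w^*-v\|=O(N^{-6/5})$, where $v$ is the weight vector of the local linear estimator with kernel $K$ and bandwidth $h_N$.*

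*Remark 2.* The number $h_N$ minimizes $L^2h^4/100+3\sigma^2/(5Nh)$. This is the usual asymptotic mean square error of that local linear estimator when $|f''|=L$ (Fan and Gijbels, 1996).

*Proof.* Write $C=C_N$, $u_k=x_k/h_N$ and $M(w)=\sum_k u_k^2|w_k|$. By the choice of $h_N$,

$$J(w)=\|w\|^2+\frac{15C}{4}M(w)^2 .$$

For feasible $w$ we have $2g^Tw=\frac{3C}{2}\big(1-\sum_k\min\{u_k^2,1\}w_k\big)$. Expanding the squares therefore verifies the identity

$$\begin{aligned}J(w)+\|g\|^2-\frac{27C}{20}={}&\|w-g\|^2+\frac{15C}{4}\Big(M(w)-\frac15\Big)^2\\&+\frac{3C}{2}\sum_k\Big(u_k^2|w_k|-\min\{u_k^2,1\}w_k\Big).\end{aligned} \tag{5}$$

Call the right-hand side $E(w)$. Its three terms are nonnegative, and it differs from $J$ by a constant on the feasible set. Thus

$$\|w^*-g\|^2\le E(w^*)\le E(w)\qquad\text{for every feasible } w. \tag{6}$$

We apply this to the local linear weights

$$v_k=g_k\,\frac{S_2-S_1u_k}{S_0S_2-S_1^2},\qquad S_j=\sum_k g_ku_k^j .$$

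The points $u_k$ have spacing $CN/(N-1)=C(1+O(C))$, and for large $N$ they extend beyond both ends of $[-1,1]$. The functions $u^jK(u)$ are Lipschitz and vanish outside this interval. Comparing Riemann sums with integrals gives

$$S_0=1+O(C),\qquad S_1=O(C),\qquad S_2=\tfrac15+O(C).$$

So for large $N$ the vector $v$ is well defined, and substitution shows that it satisfies (1). Moreover $v_k=g_k(1+O(C))$ uniformly in $k$.

Since $\|g\|^2\le\frac34CS_0=O(C)$, the first term of $E(v)$ is $O(C^3)$. So is the second, since $M(v)=\frac15+O(C)$. The third is zero for large $N$, since $v_k\ge0$ for all $k$ and $v_k=0$ when $|u_k|>1$.

By (6), both $\|w^*-g\|$ and $\|v-g\|$ are therefore $O(C^{3/2})$. As $C$ is a constant multiple of $N^{-4/5}$, all the claims follow. □

Roll et al. (2004) also obtain the exact shape of the weights, in their equations (43) and (52) and their Remark 4. These statements follow by combining the two theorems. We write $a_N\sim b_N$ for $a_N/b_N\to1$.

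**Corollary 1.** *For large $N$,*

$$w_k^*=\max\{\mu_1+\mu_2x_k-L\mu_3x_k^2,\,0\},$$

*where $\mu_1\sim\frac34C_N$, $\mu_2=O(N^{-1})$ and $L\mu_3\sim\mu_1/h_N^2$. The zeros of this parabola are $\pm h_N(1+O(N^{-2/5}))$.*

*If the design is symmetric about $\varphi^*$, then $w_k^*=\hat C_NK(x_k/\hat h_N)$ exactly for every $N\ge2$, with $\hat C_N\sim C_N$ and $\hat h_N\sim h_N$.*

*Proof.* Take any parameters satisfying Theorem 1, and write

$$\mu_1+\mu_2x-L\mu_3x^2=\tfrac34C_N(\alpha+\beta u-\gamma u^2),\qquad u=x/h_N .$$

For large $N$, (4) shows that the weights are positive at the points $u_k$ nearest to $-\frac12$, $0$ and $\frac12$. At these points (3) and (4) give

$$\alpha+\beta u_k-\gamma u_k^2=1-u_k^2+O(N^{-2/5}).$$

The three points converge to distinct limits, so interpolation yields $(\alpha,\beta,\gamma)=(1,0,1)+O(N^{-2/5})$. This gives the stated asymptotics. It also shows that $\alpha+\beta u+\gamma u^2>0$ for all $u$ when $N$ is large, which excludes the last case of (3).

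For a symmetric design, uniqueness of $w^*$ implies equal weights at $x_k$ and $-x_k$. For fixed $c_k$, the right-hand side of (3) is nondecreasing in $p_k$. It equals $w_k^*$ at both $\mu_1+\mu_2x_k$ and $\mu_1-\mu_2x_k$, and hence also at $\mu_1$. We may thus take $\mu_2=0$, and then $\mu_1>0$ because the weights sum to one.

Also $\mu_3=B(w^*)/(4\sigma^2)$ is positive, since $\mu_3=0$ would make every weight equal to $\mu_1$ and so force $B(w^*)>0$. Now set $\hat C_N=4\mu_1/3$ and $\hat h_N=(\mu_1/(L\mu_3))^{1/2}$, and apply the first part. □

## 4 Conclusions

Both theorems of Roll et al. (2004) have been proved under their original assumptions, each by comparing $w^*$ with feasible competitors of one simple form:

- For the weight formula, the competitor is $w^*$ plus a small multiple of a least squares residual.
- For the Epanechnikov limit, the competitor is the local linear estimator, and identity (5) turns the comparison into a bound on the weights.

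As in the source paper, the results concern the upper bound (2), and not the exact worst-case mean square error over functions with a Lipschitz gradient.
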